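# A Short Proof of the Storage–Cost Tradeoff Achievable in Private Read Update Write (PRUW)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider private read update write (PRUW) with $N\ge4$ non-colluding databases, each able to hold a fraction $\mu\in[\frac1{N-3},1]$ of a model. Vithana and Ulukus showed that the lower convex hull of an explicit set of storage–cost points is achievable, for suitably long submodels and with queries excluded from the cost. We give a short, self-contained proof of their theorem. It uses one property of Shamir shares: each database can compress its own shares by a factor of $k$, at the price of $k-1$ in degree. We apply this to the updates, the storage and the answers of an elementary four-database scheme. Correctness then reduces to adding up degrees, and all privacy and security conditions reduce to a single one-time pad argument.

## I. Introduction

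In federated submodel learning [4], a user trains only the part of a model that is relevant to its data. Both the choice of that part and the resulting update can reveal the data. PRUW asks for a way to download a submodel and add an update to it, so that no single database learns the index, the update or the model. For databases with equal storage limits, Vithana and Ulukus [1, Theorem 1] gave an achievable tradeoff between storage and total communication cost.

The proofs of this theorem known to us are those of [1] and of its extended version [2, Theorem 2]. Both specialize the cross-subspace alignment scheme of Jia and Jafar [3], which is the closest earlier construction to ours. They store sums of Cauchy terms and noise polynomials, and design a family of queries matched to this storage. Reading is verified by a partial fraction expansion and the invertibility of a Cauchy–Vandermonde matrix. Writing needs a second computation, in which normalized updates and rescaled queries are shown to reproduce the form of the storage.

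In this paper, we replace these computations by one lemma. Suppose that the update and the indicator vector of the required submodel are shared with polynomials of degree one. Writing multiplies the update by the indicator, so the storage has degree two. Reading multiplies the storage by the indicator, so the answers have degree three, and four databases suffice. The lemma says that any shared vector can be compressed by a factor of $k$ if $k-1$ more databases take part. Compressing the storage by $K$, and the updates and the answers by $y$ each, therefore takes
$$r=4+(K-1)+2(y-1)=K+2y+1$$
databases. The total cost is $2r/y=4r/(r-K-1)$, which is the expression in [1].

The ingredients are known. Polynomial sharing is due to Shamir [5], multiplication of shares is used in [6], and packed sharing is due to Franklin and Yung [7]. Our lemma is the local conversion of ordinary shares into packed shares, as used in secure computation [8], [9]. Related compression of storage or answers appears in private information retrieval [10], [11] and homomorphic secret sharing [12]. Reading and writing through a shared indicator vector go back to [13], [14]; see also [15]. We take the reuse of the read query for writing from [3], and the cyclic placement and the mixing of two schemes from [1], which builds on [16], [17]. Our contribution is the derivation of the whole scheme from three uses of the same lemma. We claim no new costs, and the only outside fact that we need is polynomial interpolation.

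## II. Problem Formulation

We use the model of [1]. There are $M$ submodels $W_1,\dots,W_M\in\mathbb F^L$, where $\mathbb F$ is a finite field, and $N\geq4$ non-colluding databases. The content $S_n$ of database $n$ may occupy at most $\mu ML$ symbols.

At time $t=1,2,\dots$, a user with index $\theta^{[t]}$ sends a query $Q_n^{[t]}$ to each database $n$ and receives an answer $A_n^{[t]}$. This is the reading phase. In the writing phase, the user forms an update $\Delta^{[t]}\in\mathbb F^L$ and sends a message $U_n^{[t]}$. Database $n$ then computes $S_n^{[t]}$ from $S_n^{[t-1]}$, $Q_n^{[t]}$ and $U_n^{[t]}$. The initial model, the indices and the updates may have any joint distribution. All noise used by the scheme is independent of them.

*Correctness in the reading phase:* The user at time $t$ recovers $W_{\theta^{[t]}}^{[t-1]}$ from its queries and answers.

*Correctness in the writing phase:* The contents $S_{1:N}^{[t]}$ determine the updated submodels
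$$W_m^{[t]}=W_m^{[t-1]}+\delta_{m,\theta^{[t]}}\,\Delta^{[t]},\qquad m=1,\dots,M,\tag{1}$$
where $\delta$ is the Kronecker delta.

*Privacy and security:* For all $n$ and $t$,
$$I\big(W_{1:M}^{[0:t]},\theta^{[1:t]},\Delta^{[1:t]}\,;\,S_n^{[0:t]},Q_n^{[1:t]},U_n^{[1:t]}\big)=0.\tag{2}$$
This implies the three conditions of [1] on the index, the update and the submodels. Each of them has the form $I(X;Y|Y')=0$, where $X$ is part of the left argument of (2) and $Y,Y'$ are parts of the right argument, and $I(X;Y|Y')\le I(X;Y,Y')$.

The total cost is $C_T=(\mathcal D+\mathcal U)/L$, where $\mathcal D$ counts the symbols in the answers and $\mathcal U$ counts those in the messages $U_n$. As in [1], queries are not charged. Ours have a size that is bounded independently of $L$.

## III. Main Result

Let $T$ be the lower boundary of the convex hull of the points
$$\left(\frac{r}{NK},\ \frac{4r}{r-K-1}\right),\qquad 4\le r\le N,\quad 1\le K\le r-3,\quad r-K-1\text{ even}.\tag{3}$$
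The pair $(r,K)=(N,N-3)$ gives a point at $\mu=\frac1{N-3}$. For odd $N$ there is no point at $\mu=1$, and we continue $T$ as a constant to the right of the last point.

**Theorem 1** (Vithana and Ulukus [1]). *Let $N\ge4$, $M\ge1$ and $\mu\in[\frac1{N-3},1]$, and let $\mathbb F$ be any finite field. Then the total cost $T(\mu)$ is achievable under the conditions of Section II. Precisely, if $\mu$ is rational, there is an $L_0$ such that $C_T=T(\mu)$ is attained whenever $L$ is a multiple of $L_0$. If $\mu$ is irrational, the same holds with $C_T\le T(\mu)+\epsilon$, for each $\epsilon>0$.*

**Remark 1.** The divisibility of $L$ and the limit at irrational $\mu$ are implicit in [1], where submodels are cut into prescribed fractions and subpackets. The case $\mathbb F=\mathbb F_2$, in which the submodels consist of bits, is included.

## IV. Proposed Scheme

We may assume that $|\mathbb F|\ge2N$. Otherwise, we regard groups of symbols as single symbols of an extension field, which preserves addition and all normalized sizes. Fix distinct $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N\in\mathbb F$, and set $\beta_{i+N}=\beta_i$ for all $i\ge1$. The point $\alpha_n$ belongs to database $n$, and $\beta_i$ belongs to the $i$th entry of a vector.

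Fix a set $R$ of $r$ databases and a length $\ell$. We call vectors $v_n\in\mathbb F^\ell$, $n\in R$, *shares of degree $d$* of $v\in\mathbb F^\ell$ if, for each entry $i$, some polynomial $p_i$ of degree at most $d$ satisfies
$$p_i(\beta_i)=v(i),\qquad p_i(\alpha_n)=v_n(i)\quad\text{for all } n\in R.\tag{4}$$
Three facts follow directly from this definition.

* *Masking.* For any $z\in\mathbb F^\ell$, the vectors $E_n(v,z)$ with entries
$$v(i)+(\alpha_n-\beta_i)\,z(i)\tag{5}$$
are shares of degree $1$ of $v$.
* *Arithmetic.* Let $u_n$ and $v_n$ be shares of $u$ and $v$, of degrees $d$ and $d'$. Then $u_n+v_n$ are shares of $u+v$ of degree $\max(d,d')$. The entrywise products $u_n\circ v_n$ are shares of $u\circ v$ of degree $d+d'$.
* *Decoding.* Shares of degree at most $r-1$ determine $v$, by interpolating each $p_i$.

We now define the compression. Let $k\le N$ divide $\ell$, and cut $\{1,\dots,\ell\}$ into *$k$-blocks* of $k$ consecutive entries. The points $\beta_j$ in a block $B$ are distinct. For $u\in\mathbb F^\ell$ and $i\in B$, put
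$$(P_{n,k}u)(i)=\sum_{j\in B}\lambda_j(\alpha_n)\,u(j),\qquad \lambda_j(x)=\prod_{h\in B\setminus\{j\}}\frac{x-\beta_h}{\beta_j-\beta_h}.\tag{6}$$
The vector $P_{n,k}u\in\mathbb F^\ell$ is constant on each $k$-block, so it can be stored or sent as $\ell/k$ symbols.

**Lemma 1.** *If $v_n$ are shares of degree $d$ of $v$, then $P_{n,k}v_n$ are shares of degree $d+k-1$ of the same vector $v$.*

**Proof:** Take the polynomials $p_j$ of (4). For a block $B$, the polynomial $p=\sum_{j\in B}\lambda_jp_j$ has degree at most $d+k-1$. Let $i\in B$. Then $p(\alpha_n)=(P_{n,k}v_n)(i)$ by (6). Since $\lambda_j(\beta_i)=\delta_{i,j}$, we also have $p(\beta_i)=p_i(\beta_i)=v(i)$. ∎

Definition (4) makes no mention of blocks. Compressed shares can therefore be multiplied and compressed again with a different $k$, and the old and new blocks need not line up.

### A. PRUW Scheme on $r$ Databases

Let $a,b,K$ be positive integers that divide $\ell$ and satisfy
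$$r=a+b+K+1.\tag{7}$$
For submodels of length $\ell$, the complete scheme is as follows. Here $n\in R$, $m=1,\dots,M$, and $\mathbf 1$ is the all-ones vector. We omit the time index on the user's variables.

$$
\begin{aligned}
&\text{initial storage:}& S_{n,m}^{[0]}&=P_{n,K}\,E_n\big(W_m^{[0]},Z_m\big),\\
&\text{query:}& Q_{n,m}&=E_n\big(\delta_{m,\theta}\mathbf 1,\,Z'_m\big),\\
&\text{answer:}& A_n&=P_{n,a}\Big(\sum_{m}Q_{n,m}\circ S_{n,m}^{[t-1]}\Big),\\
&\text{update:}& U_n&=P_{n,b}\,E_n\big(\Delta,Z''\big),\\
&\text{new storage:}& S_{n,m}^{[t]}&=S_{n,m}^{[t-1]}+P_{n,K}\big(Q_{n,m}\circ U_n\big).
\end{aligned}\tag{8}
$$

The noise vectors $Z_m$ are drawn at setup, and each user draws fresh $Z'_m$ and $Z''$. All noise symbols are independent and uniform, except that $Z'_m$ repeats with period $N$. Since $\beta_i$ has period $N$, so does $Q_{n,m}$. The user sends only one period, which is at most $MN$ query symbols per database.

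**Lemma 2.** *Scheme (8) reads and writes correctly at all times. Each database in $R$ stores $M\ell/K$ symbols, answers with $\ell/a$ symbols, and receives $\ell/b$ symbols in the writing phase.*

**Proof:** The vectors $S_{n,m}^{[t]}$, $A_n$ and $U_n$ are constant on $K$-blocks, $a$-blocks and $b$-blocks, respectively. This gives the sizes.

We show by induction that $S_{n,m}^{[t]}$ are shares of degree $b+K$ of $W_m^{[t]}$. At $t=0$, Lemma 1 gives degree $K\le b+K$. At time $t\geq 1$, the $U_n$ are shares of degree $b$ of $\Delta$, by Lemma 1. Hence $Q_{n,m}\circ U_n$ are shares of degree $b+1$ of $\delta_{m,\theta}\Delta$. Applying $P_{n,K}$ raises the degree to $b+K$. Adding the old storage gives shares of degree $b+K$ of the submodel (1), as claimed. Since $b+K\le r-1$, writing is correct.

It follows that $\sum_mQ_{n,m}\circ S_{n,m}^{[t-1]}$ are shares of degree $b+K+1$ of $\sum_m\delta_{m,\theta}W_m^{[t-1]}=W_\theta^{[t-1]}$. By Lemma 1, the answers are shares of this submodel of degree $a+b+K=r-1$, so the user can decode it. ∎

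### B. Storage Mechanism and Proof of Theorem 1

It suffices to treat rational $\mu$ that do not exceed the last point of (3). Beyond that point, $T$ is constant and the extra storage is left unused. For irrational $\mu$, we use a slightly smaller rational value and the continuity of $T$.

We can thus write $(\mu,T(\mu))$ as a convex combination of two points of (3), with parameters $(r_1,K_1)$, $(r_2,K_2)$ and rational weights $\gamma_1,\gamma_2\geq0$. For $j=1,2$, do the following.

1. Set aside $\gamma_jL$ entries of every submodel, and cut them into $N$ sections of length $\ell_j=\gamma_jL/N$.
2. Run (8) on the $s$th section, $s=1,\dots,N$, with its own independent noise and with
$$R=\{s,\dots,s+r_j-1\}\pmod N,\qquad K=K_j,\qquad a=b=y_j:=\tfrac{r_j-K_j-1}{2}.$$

By (3), $y_j$ is a positive integer, and (7) holds. We choose $L_0$ so that $\gamma_jL_0/N$ is an integer multiple of $K_jy_j$ for both $j$.

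*Correctness, storage and cost:* Lemma 2 gives correctness in every section. Each database serves exactly $r_j$ sections of type $j$, so it stores
$$\sum_{j=1}^2 r_j\frac{M\ell_j}{K_j}=ML\sum_{j=1}^2\gamma_j\frac{r_j}{NK_j}=\mu ML$$
symbols. The total cost is
$$C_T=\frac1L\sum_{j=1}^2Nr_j\frac{2\ell_j}{y_j}=\sum_{j=1}^2\gamma_j\frac{4r_j}{r_j-K_j-1}=T(\mu).$$

*Privacy and security:* Fix $n$ and $t$. Let $Y$ list all masked symbols (5) formed for database $n$ up to time $t$, over all sections, with only one period taken from each query. Each symbol of $Y$ contains its own uniform noise symbol, multiplied by $\alpha_n-\beta_i\neq0$. Hence $Y$ is uniform given any values of the submodels, indices and updates, and so is independent of them. By (8), everything that database $n$ stores or receives up to time $t$ is a fixed function of $Y$. This gives (2) and proves Theorem 1. ∎

**Remark 2.** Lemma 2 also allows $a\ne b$. For $N=r=5$ and $(a,b,K)=(2,1,1)$, it gives a total cost of $7.5$ at $\mu=1$, whereas $T(1)=8$. The reading and writing costs $r/a$ and $r/b$ can also be obtained from [3, Theorem 1].

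## V. A Specific Example

Let $N=8$ and $\mu=\frac13$. We take $r=8$, $K=3$, $a=b=2$ and $\ell=6$. Messages use the blocks $\{1,2\},\{3,4\},\{5,6\}$, while the storage uses $\{1,2,3\},\{4,5,6\}$. The table follows an update from the user who writes it to a later user who reads the result.

| Shares held by database $n$ | Shared vector | Degree | Symbols |
|---|---|---|---|
| $U_n$ | $\Delta$ | 2 | 3 |
| $Q_{n,m}\circ U_n$ | $\delta_{m,\theta}\Delta$ | 3 | 6 |
| $S_{n,m}$ | $W_m$ | 5 | 2 |
| $\sum_m Q_{n,m}\circ S_{n,m}$ | $W_\theta$ | 6 | 6 |
| $A_n$ | $W_\theta$ | 7 | 3 |

Consider the answer block $\{3,4\}$, which meets both storage blocks. Let $s_m$ and $s_m'$ be the polynomials behind the two stored symbols of submodel $m$, and let $q_{m,i}(x)=\delta_{m,\theta}+(x-\beta_i)Z'_m(i)$. For this block, database $n$ returns the value at $x=\alpha_n$ of
$$\frac{x-\beta_4}{\beta_3-\beta_4}\sum_mq_{m,3}(x)\,s_m(x)+\frac{x-\beta_3}{\beta_4-\beta_3}\sum_mq_{m,4}(x)\,s'_m(x).$$
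This polynomial has degree at most $7$, so the eight answers determine it. Its values at $\beta_3$ and $\beta_4$ are $W_\theta(3)$ and $W_\theta(4)$. Each database stores two symbols for every six in the model, and $C_T=8(3+3)/6=8$. This is the point of (3) with $(r,K)=(8,3)$.
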